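# UNIVERSALITY OF THE GENERALIZED JACOBIAN TEST FOR PARAMETER-DEPENDENT QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Abstract. – *Outrata proved that a quasi-variational inequality with linearly independent active constraints has a locally unique lipschitzian solution if a certain polytope of matrices contains no singular element. We show how little this hypothesis can be simplified, already for strongly regular affine variational inequalities over the product of a line with copies of a fixed rational planar sector. If the sector is right-angled, these problems always satisfy the hypothesis. For every other angle, the singular matrices can form an affine copy of any compact real algebraic set, and deciding the hypothesis is complete for the universal theory of the reals. In dimension $m$, the least degree of an equivalent polynomial sign criterion is then $2^{\Theta(m)}$. Moreover, for data with entries of $O(\log m)$ bits, the Lipschitz estimate given by the polytope can be doubly exponential in $m$ while the true modulus stays bounded.*

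Keywords: Quasi-variational inequalities, generalized Jacobian, strong regularity, lower bounds.

## INTRODUCTION

A quasi-variational inequality (QVI) can be written as a nonsmooth equation by means of the Euclidean projection. Outrata [14] applied Clarke's Implicit Function Theorem [4] to this equation and obtained local uniqueness, Lipschitz continuity and directional differentiability of the solution. His main hypothesis is that all convex combinations of finitely many explicit matrices are nonsingular. In the conclusion of [14] he notes that Kummer's derivative would give a weaker hypothesis, but keeps the convex hull because that derivative could be hard to evaluate. This raises the question of how hard the convex hull condition itself is, and whether it reduces to a finite determinant test.

We study affine problems over the product of a line with copies of a fixed rational planar sector that is not right-angled. Our purpose is

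(i) to show that the singular matrices in the convex hull can form an arbitrary compact real algebraic set, although the solution is globally unique and lipschitzian (Theorem 2.3);

(ii) to deduce that deciding the hypothesis is $\forall\mathbb R$-complete, whereas the property it certifies is, for these problems, in coNP (Theorem 3.1);

(iii) to prove two unconditional lower bounds: an exponential one, tight up to the constant in the exponent, for the degree of any equivalent sign criterion, and a doubly exponential one for the loss in the Lipschitz estimate (Theorems 3.2 and 3.3).

The right-angled case corresponds to the complementarity problems of [14, Section 3], and there none of these effects occurs.

Much is known about stability itself. Robinson's strong regularity [16] is equivalent to the Aubin property for variational inequalities over polyhedral sets [6] and over $C^2$-cone reducible sets [11]. Coderivative conditions for QVI's are given in [13, 7]. For the Karush-Kuhn-Tucker (K.K.T.) systems of nonlinear programs [9], and of semidefinite programs at local minimizers [18], Clarke's condition is equivalent to strong regularity. For general lipschitzian equations it is not necessary for lipschitzian invertibility [10].

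As far as we know, the best lower bound available for the hypothesis of [14] is the coNP-hardness inherited from the P-matrix problem [5]. That bound reflects the difficulty of strong regularity and says nothing about problems known to be strongly regular. Detecting a singular matrix is NP-hard for general matrix polytopes [15, 8] and $\exists\mathbb R$-complete for affine spaces of matrices [3]. These results allow one to design the family of matrices. Here the family is dictated by the projection, and all its vertices must have determinants of one sign. We borrow from Valiant [19] the idea of letting a determinant carry out a computation, and statement (i) is modelled on Mnëv's universality theorem [12]. The new step is to perform such a computation, exactly, with the projectors of a planar sector.

We shall use the following two notions.

DEFINITION 1 [17]: A decision problem belongs to $\exists\mathbb R$ if it reduces in polynomial time to the real solvability of a finite system of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of the complements of these problems.

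One has $\mathrm{coNP}\subset\forall\mathbb R$, and the inclusion is commonly conjectured to be strict.

DEFINITION 2: A *sign criterion of degree $D$* for $[m\times m]$ matrices $M$ is a Boolean combination of finitely many conditions $q(M)>0$ or $q(M)=0$, where the $q$ are real polynomials of degree at most $D$ in the entries of $M$. The number of conditions is not restricted.

We write $E$ for the unit matrix and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For an index set $T$, the matrix $A_T$ consists of the corresponding rows of $A$.

## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $F(x,y)\in\mathbb R^m$ be continuously differentiable. Let $G(x,y,z)$ have twice continuously differentiable components $g^i$, convex in $z$. Put $\Gamma(x,y)=\{z\in\mathbb R^m\mid G(x,y,z)\le0\}$. For a parameter $x$, the QVI asks for $y\in\Gamma(x,y)$ with

$$\langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Gamma(x,y).\tag{1.1}$$

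Equivalently,

$$H(x,y):=y-\operatorname{Proj}_{\Gamma(x,y)}(y-F(x,y))=0.\tag{1.2}$$

Fix a solution $y_0$ for $x=x_0$ and let $I$ be the set of active constraints. As in [14], we assume that their gradients with respect to $z$ are linearly independent. Let $\lambda_0$ be the multiplier and let $J=\{i\in I\mid\lambda_0^i>0\}$. With $\mathcal L(x,y,\lambda)=F(x,y)+\nabla_zG(x,y,y)^\top\lambda$, define at the reference point

$$M=\nabla_y\mathcal L,\qquad W=E+\sum_i\lambda_0^i\nabla^2_{zz}g^i,\qquad A=\nabla_zG,\qquad B=\nabla_zG+\nabla_yG.$$

The matrix $W$ is positive definite. For each $T\subset I\setminus J$, the equations

$$WP_T-A_{J\cup T}^\top Q_T=M,\qquad A_{J\cup T}P_T=B_{J\cup T}\tag{1.3}$$

therefore determine $P_T$ and $Q_T$ uniquely. The $P_T$ are the matrices $P_i^2$ of [14, (1.10)]. We compare two conditions:

(CH) All matrices in $\mathcal P=\operatorname{conv}\{P_T\mid T\subset I\setminus J\}$ are nonsingular.

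(SR) The K.K.T. system of (1.1) is strongly regular at $(y_0,\lambda_0)$ in the sense of [16].

Condition (CH) is the hypothesis of [14, Theorems 2.1 and 2.2]. The next two propositions collect facts that are essentially standard.

PROPOSITION 1.1: *Condition (SR) holds if and only if all $\det P_T$ have the same nonzero sign. In particular, (CH) implies (SR). For rational $M,W,A,B$, deciding (SR) is in coNP and deciding (CH) is in $\forall\mathbb R$.*

*Proof*: By (1.3),

$$\begin{bmatrix}W&A_{J\cup T}^\top\\-A_{J\cup T}&0\end{bmatrix}\begin{bmatrix}P_T&0\\-Q_T&E\end{bmatrix}=\begin{bmatrix}M&A_{J\cup T}^\top\\-B_{J\cup T}&0\end{bmatrix},$$

and the first factor has positive determinant. By Robinson's criterion [16, Theorem 3.1], (SR) means that the right-hand matrix for $T=\emptyset$ is nonsingular and that its Schur complement in the matrix for $T=I\setminus J$ has positive principal minors. This is the stated sign condition. It follows from (CH) because $\mathcal P$ is connected. Its failure is certified by two sets $T,T'$ with $\det P_T\det P_{T'}\le0$.

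By Carathéodory's theorem, (CH) fails if and only if, for some unit vector $v$, zero is a convex combination of $m+1$ vectors of the form $P_Tv$. A vector $w$ has this form exactly when some $q\in\mathbb R^I$ satisfies

$$Ww-A_I^\top q=Mv,\qquad A_Jw=B_Jv,\qquad q_i(Aw-Bv)_i=0\quad(i\in I\setminus J).$$

Thus the failure of (CH) is expressed by a polynomial system of polynomial size. □

Fix linearly independent $a,b\in\mathbb Q^2$ and let $C$ be the sector they generate. We call $C$ *right-angled* if $\langle a,b\rangle=0$, and *oblique* otherwise. The *model problem* is (1.1) with

$$m=2k+1,\qquad F(x,y)=My-x,\qquad\Gamma(x,y)=K:=\mathbb R\times C^k,\qquad x_0=y_0=0.\tag{1.4}$$

The cone $K$ is given by $2k$ independent linear inequalities. All of them are active, and $J=\emptyset$. Define

$$\mathcal T=\operatorname{conv}\Big\{0,\ E,\ \frac{aa^\top}{\|a\|^2},\ \frac{bb^\top}{\|b\|^2}\Big\},\qquad\mathcal T_k=\{\operatorname{diag}(1,\Pi_1,\dots,\Pi_k)\mid\Pi_j\in\mathcal T\}.$$

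Equations (1.3) give $P_T=E-\Pi_T(E-M)$, where $\Pi_T$ is the orthogonal projector onto $\ker A_T$. The $[2\times2]$ blocks of $\Pi_T$ run independently through the four generators of $\mathcal T$. Hence

$$\mathcal P=\{P(\Pi)\mid\Pi\in\mathcal T_k\},\qquad P(\Pi):=E-\Pi+\Pi M.\tag{1.5}$$

Under (SR), positive homogeneity shows that the model problem has exactly one solution $S(x)$ for every $x$. By (1.2), $S$ is a continuous selection of the linear maps $P_T^{-1}\Pi_T$. Its global Lipschitz modulus therefore satisfies

$$\operatorname{lip}S\le\max_T\|P_T^{-1}\|.\tag{1.6}$$

*Remark*: Each generator of $\mathcal T$ is the Jacobian of $\operatorname{Proj}_C$ on an open cone. Hence $\partial H(0,0)=\{[-\Pi,P(\Pi)]\mid\Pi\in\mathcal T_k\}$. The upper estimate of the generalized Jacobian in [14] is thus exact here, and (CH) is precisely Clarke's hypothesis.

*Remark*: For the model problem, (SR) is equivalent to local uniqueness and Lipschitz continuity of the solution. Indeed, perturbing the right-hand sides of the constraints merely translates $K$, and this can be absorbed into $x$ by a shift of $y$. Further, $H(x,y)=r$ holds exactly when $y-r$ is a solution for the parameter $x+(E-M)r$. So (SR) is also equivalent to the local lipschitzian invertibility of $(x,y)\mapsto(x,H(x,y))$, the property characterized by Kummer [10].

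PROPOSITION 1.2: *For the model problem, (CH) and (SR) are equivalent if $C$ is right-angled, and also if $\langle My,y\rangle\ge0$ for all $y$.*

*Proof*: Assume (SR). If $C$ is right-angled, $\mathcal T$ consists of the combinations of the two rank-one projectors with coefficients in $[0,1]$. The determinant of $P(\Pi)$ is affine in each of these $2k$ coefficients. It therefore lies between the least and the greatest of the numbers $\det P_T$.

In the second case, suppose that $P(\Pi)y=0$ for a convex combination $\Pi=\sum\theta_T\Pi_T$. Put $u=y-My$. Then $y=\Pi u$ and

$$\sum_T\theta_T\|\Pi_Tu-y\|^2=\langle u,\Pi u\rangle-\|y\|^2=-\langle My,y\rangle\le0.$$

Hence $P_Ty=y-\Pi_Tu=0$ whenever $\theta_T>0$, and so $y=0$. □

## 2. THE SET OF SINGULAR MATRICES

In this section $C$ is oblique, so the lines $\mathbb Ra$ and $\mathbb Rb$ enclose an acute angle. Rational rotations are dense among all rotations of the plane. After applying one of them to each factor $C$, we may assume that both lines have positive finite slope. Both rank-one generators of $\mathcal T$ then have positive off-diagonal entries. Consequently, for some integer $\kappa\ge1$,

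$$\mathcal T\subset\mathcal D:=\Big\{\Pi=\begin{bmatrix}\alpha&\gamma\\\gamma&\delta\end{bmatrix}\ \Big|\ 0\preceq\Pi\preceq E,\ |\alpha-\delta|\le\kappa\gamma\Big\}.$$

On $\mathcal D$ one has $\alpha,\gamma,\delta\in[0,1]$. We define $\mathcal D_k$ in the same way as $\mathcal T_k$, and put

$$\varepsilon=\frac1{\kappa+2}\le\frac13.$$

We want each block to act as a scalar $\delta$ that can be used twice. The following lemma achieves this and penalizes all nonscalar blocks.

LEMMA 2.1: *For $\Pi\in\mathcal D$ and $U,V\in\mathbb R$, the system*

$$\begin{bmatrix}v\\\varepsilon w\end{bmatrix}=\Pi\begin{bmatrix}U\\\varepsilon(v+2V)\end{bmatrix}\tag{2.1}$$

*has a unique solution $(v,w)$. Moreover:*

(a) *if $\gamma=0$, then $\Pi=\delta E$, $v=\delta U$ and $w=\delta(\delta U+2V)$;*

(b) *if $U\ge1$ and $V\ge-U$, then $w\ge\delta(\delta U+2V)+\gamma$;*

(c) *if $U=1$ and $V=0$, then $0\le v\le1$ and $w\ge v^2+\gamma$.*

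*Proof*: The system reads

$$v=\alpha U+\varepsilon\gamma(v+2V),\qquad w=(\kappa+2)\gamma U+\delta(v+2V).\tag{2.2}$$

Since $1-\varepsilon\gamma\ge2/3$, it is uniquely solvable. Assertion (a) is immediate.

In case (b), $v+2V=(\alpha U+2V)/(1-\varepsilon\gamma)\ge-3U$. The first equation of (2.2) then gives

$$v\ge\alpha U-\gamma U\ge\delta U-(\kappa+1)\gamma U.$$

Inserting this into the second equation, we obtain $w\ge\delta(\delta U+2V)+\gamma U$.

In case (c), $v=\alpha/(1-\varepsilon\gamma)\ge0$. Suppose that $v>1$. Then $1-\alpha<\varepsilon\gamma$, so $\gamma>0$, and $\det(E-\Pi)\ge0$ leads to the contradiction

$$\gamma^2\le(1-\alpha)(1-\delta)\le\varepsilon(\varepsilon+\kappa)\gamma^2<\gamma^2.$$

Thus $v\le1$, and $v=\alpha+\varepsilon\gamma v\le\delta+(\kappa+1)\gamma$. It follows that $w=(\kappa+2)\gamma+\delta v\ge v^2+\gamma$. □

We now connect $k$ such blocks. Write the vectors of $\mathbb R^{2k+1}$ as

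$$y=(t,\ v_1,\varepsilon w_1,\ \dots,\ v_k,\varepsilon w_k).$$

A *network* of length $k$ consists of linear forms $f,U_1,V_1,\dots,U_k,V_k$, where $U_j$ and $V_j$ depend only on $t$ and on the $v_i,w_i$ with $i<j$. Its matrix $M$ is defined by two requirements:

- the first component of $My$ is $f(y)$;
- the $j$-th block of $y-My$ is $\big(U_j(y),\ \varepsilon(v_j+2V_j(y))\big)$.

Let $\Pi\in\mathcal D_k$ have blocks $\Pi_j$ with entries $\alpha_j,\gamma_j,\delta_j$. The first component of $P(\Pi)y$ is $f(y)$. Its $j$-th block vanishes exactly when (2.1) holds for $\Pi_j,U_j(y),V_j(y)$. Solving these systems successively with $t=1$ gives a vector that we denote by $y(\Pi)$.

Let $L(\Pi)$ be $P(\Pi)$ without its first row and column. It is block lower triangular, with diagonal blocks

$$\begin{bmatrix}1-\varepsilon\gamma_j&0\\-\varepsilon\delta_j&1\end{bmatrix}.\tag{2.3}$$

Its Schur complement in $P(\Pi)$ is $f(y(\Pi))$. Therefore

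$$\det P(\Pi)=f(y(\Pi))\prod_{j=1}^k(1-\varepsilon\gamma_j).\tag{2.4}$$

PROPOSITION 2.2: *Let $D\ge2$ and let finitely many nonempty sets $X_i$ cover $\{1,\dots,d\}$. Let $p=\sum_ip_i$, where $p_i$ is a polynomial of degree at most $D$ in the variables $\xi_j$, $j\in X_i$. Then there are a network of length $k$, with*

$$d<k\le d+4D\sum_i|X_i|^D,$$

*and rational affine functions $\ell_{d+1},\dots,\ell_k$ mapping $[0,1]^d$ into $[\frac14,\frac34]$, with the following properties.*

(a) *For each $\Pi\in\mathcal D_k$, the vector $\xi=(v_1,\dots,v_d)$ taken from $y(\Pi)$ lies in $[0,1]^d$, and*

$$f(y(\Pi))\ge p(\xi)+\sum_{j=1}^k\gamma_j+\sum_{j>d}(\delta_j-\ell_j(\xi))^2.\tag{2.5}$$

(b) *For each $\xi\in[0,1]^d$, the matrix*

$$\Pi(\xi):=\operatorname{diag}\big(1,\ \xi_1E,\dots,\xi_dE,\ \ell_{d+1}(\xi)E,\dots,\ell_k(\xi)E\big)\in\mathcal T_k$$

*satisfies $f(y(\Pi(\xi)))=p(\xi)$.*

*If the $p_i$ are rational, so is the network, and for bounded $D$ and $|X_i|$ it can be computed in polynomial time.*

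*Proof*: To each block we attach a polynomial $\hat w_j(\xi)$, the intended value of $w_j$. Call a linear form *admissible* if it is

$$g=c_0t+\sum_{i\le d}c_iv_i+\sum_jc_j'w_j\qquad\text{with all }c_j'\ge0.$$

Let $\hat g$ be the polynomial obtained by substituting $t=1$, $v_i=\xi_i$ and $w_j=\hat w_j$. A polynomial is *available* if it equals $\hat g$ for an admissible form in the blocks constructed so far. The available polynomials form a convex cone containing all affine functions.

For $j\le d$ we take $U_j=t$, $V_j=0$ and $\hat w_j=\xi_j^2$. Every further block is obtained by the following rule.

(R) Let $u$ be a polynomial with $u\ge1$ on $[0,1]^d$, and let $\ell$ be affine with values in $[\frac14,\frac34]$ there. Suppose that $u$ and $-u\ell$ are available. Append a block $j$ with admissible forms $U_j,V_j$ such that $\hat U_j=u$ and $\hat V_j=-u\ell$. Put $\ell_j=\ell$ and $\hat w_j=-u\ell^2$.

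*Step 1: the errors are nonnegative.* Fix $\Pi\in\mathcal D_k$. By Lemma 2.1(c), $\xi=(v_1,\dots,v_d)\in[0,1]^d$. Put $e_j=w_j-\hat w_j(\xi)$. Every admissible form satisfies

$$g(y(\Pi))=\hat g(\xi)+\sum_jc_j'e_j.\tag{2.6}$$

We claim that

$$e_j\ge\gamma_j\quad(j\le d),\qquad e_j\ge\gamma_j+(\delta_j-\ell_j(\xi))^2\quad(j>d).\tag{2.7}$$

For $j\le d$ this is Lemma 2.1(c). Let $j>d$ and assume the claim for all earlier blocks. With $u$ and $\ell$ evaluated at $\xi$, (2.6) gives $U_j\ge u\ge1$ and $V_j\ge-u\ell\ge-U_j$. Lemma 2.1(b) yields

$$w_j\ge\delta_j^2u-2\delta_ju\ell+\gamma_j=-u\ell^2+u(\delta_j-\ell)^2+\gamma_j,$$

which proves (2.7). If $\Pi=\Pi(\xi)$, the same induction with Lemma 2.1(a) gives $v_i=\xi_i$ for $i\le d$ and $e_j=0$ for all $j$.

*Step 2: all required polynomials become available.* Let $X$ be one of the given sets. For $i,j\in X$ put

$$\ell_{ij}^\pm=\tfrac18(4+\xi_i\pm\xi_j).$$

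These functions map the cube into $[\frac14,\frac34]$, and

$$16\big((\ell_{ij}^+)^2-(\ell_{ij}^-)^2\big)=\xi_i\xi_j+4\xi_j.\tag{2.8}$$

We proceed in stages $r=2,\dots,D$. Assume that all polynomials of degree at most $r-1$ in the variables of $X$ are available, as is the case for $r=2$. At stage $r$, apply (R) to all pairs

$$u\in\{2+\nu,\ 2-\nu\},\qquad\ell\in\{\ell_{ij}^+,\ \ell_{ij}^-\},$$

where $i,j\in X$ and $\nu$ is a monomial of degree $r-2$ in the variables of $X$. This is allowed because $u$ and $u\ell$ have degree at most $r-1$. It adds at most $4|X|^r$ blocks.

For $r=2$, the polynomials $-(\xi_i\pm\xi_j)^2$ become available, and in particular so does $-\xi_i^2$. Since $\xi_i^2$ is available and

$$\pm2\xi_i\xi_j=\xi_i^2+\xi_j^2-(\xi_i\mp\xi_j)^2,$$

we obtain all quadratic polynomials in the variables of $X$.

For $r\ge3$, add the available polynomial $2\ell^2$ to $-(2\pm\nu)\ell^2$. This gives both $\nu\ell^2$ and $-\nu\ell^2$. By (2.8), both $\nu\xi_i\xi_j$ and $-\nu\xi_i\xi_j$ are then available, which completes the induction.

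*Step 3: the form $f$.* Carry out Step 2 separately for each $X_i$. Then $p=\hat g$ for an admissible form $g$. Each $-\hat w_j$ has degree at most $D$ in the variables of one set $X_i$, so it equals $\hat g_j$ for an admissible form $g_j$. Put

$$f=g+\sum_{j=1}^k(w_j+g_j).$$

This form is admissible, $\hat f=p$, and every $w_j$ has coefficient at least $1$ in it. Assertions (a) and (b) follow from Step 1.

Finally, up to the names of the variables, Step 2 depends only on $D$ and $|X|$, and it uses only rational coefficients. This proves the last assertion. □

Equation (1.2) uses the step size $1$, and one might hope to do better with other step sizes. Let

$$R=\operatorname{diag}(\rho_0,\rho_1E,\dots,\rho_kE),\qquad\rho_0,\dots,\rho_k>0.\tag{2.9}$$

Replacing $F$ by $RF$ leaves the solutions of the model problem unchanged, but replaces $M$ by $RM$ in (1.5). Our main theorem covers all these choices.

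THEOREM 2.3: *Let $C$ be oblique. Let $p$ be a polynomial that is nonnegative on $[0,1]^d$, and let $Z$ be its zero set in this cube. Then there is a model problem (1.4) such that:*

(i) *(SR) holds, and $\langle My,y\rangle>0$ for all $y\ne0$ in the hyperplane $t=0$;*

(ii) *the singular matrices in $\mathcal P$ form the image of $Z$ under an injective affine map;*

(iii) *for every $R$ of the form (2.9), the matrix $RM$ satisfies (SR), and it satisfies (CH) if and only if $Z=\emptyset$.*

*If $p$ is rational, then $M$ and the affine map can be chosen rational.*

*Proof*: Let $M$ be the matrix of a network from Proposition 2.2. By (2.4) and (2.5), $\det P(\Pi)\ge0$ on $\mathcal D_k$. If the determinant vanishes, then $p(\xi)=0$, all $\gamma_j$ vanish, and $\delta_j=\ell_j(\xi)$ for $j>d$. By Lemma 2.1(a) this means $\Pi=\Pi(\xi)$. Together with Proposition 2.2(b), we get for $\Pi\in\mathcal D_k$

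$$\det P(\Pi)=0\iff\Pi=\Pi(\xi)\text{ for some }\xi\in Z.\tag{2.10}$$

No $\Pi(\xi)$ is a projector, since $\ell_k(\xi)\in[\frac14,\frac34]$. Thus all $\det P_T$ are positive, and (SR) holds. The affine map $\xi\mapsto P(\Pi(\xi))$ is injective, because its entry in the row of $v_i$ and the column of $t$ is $-\xi_i$ for $i\le d$. This proves (ii).

For (iii), take $\Pi\in\mathcal T_k$. The matrix $Y=E-\Pi+R\Pi$ is positive definite, and

$$E-\Pi+\Pi RM=Y\,P(\Pi'),\qquad\Pi':=Y^{-1}R\Pi.$$

The first entry of $\Pi'$ is $1$. Its $j$-th block is $\varphi_j(\Pi_j)$, where

$$\varphi_j(s)=\frac{\rho_js}{1-s+\rho_js}$$

is an increasing bijection of $[0,1]$. Since $\Pi_j$ has at most two eigenvalues, $\varphi_j(\Pi_j)=cE+c'\Pi_j$ for some $c\in\mathbb R$ and $c'>0$. Hence $\Pi'\in\mathcal D_k$. Moreover, the map $\Pi\mapsto\Pi'$ fixes every $\Pi_T$ and is a bijection on the matrices in $\mathcal T_k$ with scalar blocks. Assertion (iii) now follows from (2.10).

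It remains to arrange the definiteness in (i). Let $s\ge1$ be an integer that is at least twice the sum of the absolute values of the entries of $M$. Replace $M$ by $\Sigma M\Sigma^{-1}$, where

$$\Sigma=\operatorname{diag}(1,s^{-1}E,\dots,s^{-k}E).$$

As $\Sigma$ commutes with all $\Pi$ and $R$, the properties already proved are preserved. Now delete the first row and column of $E-M$. The remaining matrix is block lower triangular. Its block diagonal part has norm $\varepsilon\le1/3$, and the rest has norm at most $1/2$. Hence $\langle My,y\rangle\ge\|y\|^2/6$ when $t=0$. □

Every compact real algebraic set can be moved into the cube by an invertible affine map and written as the zero set of a sum of squares. So every such set occurs in (ii).

EXAMPLE 2.1: The mechanism is already visible with one block. For $a=(2,1)$ and $b=(1,2)$ we may take $\kappa=2$ and $\varepsilon=1/4$. The network $U_1=t$, $V_1=0$, $f=w_1-v_1+t/4$ has the matrix

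$$M=\begin{bmatrix}1/4&-1&4\\-1&1&0\\0&-1/4&1\end{bmatrix}.$$

The four determinants $\det P_T$ are $1/4$, $1/4$, $41/40$ and $13/8$, so (SR) holds. By Lemma 2.1, $f(y(\Pi))\ge(v_1-\frac12)^2+\gamma_1$, with equality when $\gamma_1=0$. Hence $\mathcal P$ contains exactly one singular matrix, which corresponds to $\Pi_1=E/2$.

EXAMPLE 2.2: Let $\mathbb F\subset\mathbb R$ be a finite extension of $\mathbb Q$. After a rational affine substitution, a primitive element of $\mathbb F$ is the only root in $[0,1]$ of its minimal polynomial $q$. Apply Theorem 2.3 to $p=q^2$. We obtain a rational, strongly regular problem for which $\mathcal P$ contains exactly one singular matrix, and the entries of this matrix generate $\mathbb F$. In particular, the nonsingularity of all rational convex combinations of the $P_T$ does not imply (CH).

## 3. THE LOWER BOUNDS

THEOREM 3.1: *Fix the sector $C$, and consider the problem of deciding (CH) for (1.4), given $k$ and a rational matrix $M$.*

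(i) *If $C$ is right-angled, the problem is coNP-complete.*

(ii) *If $C$ is oblique, it is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard for matrices that satisfy (SR) and are positive definite on a hyperplane. For such matrices it is also $\forall\mathbb R$-hard to decide whether $RM$ satisfies (CH) for some choice of step sizes (2.9).*

*Proof*: Membership in the two classes follows from Propositions 1.1 and 1.2.

In case (i), express each block in the basis $a,b$, and take $M=\operatorname{diag}(1,M')$ in this basis. The numbers $\det P_T$ are then $1$ and the principal minors of $M'$. Thus (CH) holds exactly when $M'$ is a P-matrix, and recognizing P-matrices is coNP-complete [5].

In case (ii) we use the following result of [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the types

$$z_i=1,\qquad z_i+z_j=z_l,\qquad z_iz_j=1$$

has a solution in $[\frac12,2]^d$. We may assume that every variable occurs. Substitute $z_i=(1+3\xi_i)/2$ and let $p$ be the sum of the squared residuals. Proposition 2.2 applies with $D=4$ and $|X_i|\le3$. The matrix of Theorem 2.3, including the final scaling by $\Sigma$, is therefore computable in polynomial time. For each $R$, the matrix $RM$ satisfies (CH) if and only if the system has no solution. □

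The remaining bounds do not depend on any conjecture about complexity classes. Both come from the polynomials

$$p_{\sigma,\tau}(\xi)=(\xi_1-\sigma)^2+\sum_{i=1}^{d-1}(\xi_{i+1}-\xi_i^2)^2+(\xi_d-\tau)^2,\qquad d\ge2.$$

Let $C$ be oblique. Apply Proposition 2.2 to $p_{0,0}$ with $D=4$ and $X_i=\{i,i+1\}$. This gives a network of length $k_d$, where $2d\le k_d\le257d$. Adding

$$-2\sigma v_1-2\tau v_d+(\sigma^2+\tau^2)t$$

to its form $f$ gives a network with properties (a) and (b) for $p_{\sigma,\tau}$. Denote its matrix by $M(\sigma,\tau)$. The entries of this matrix have degree at most $2$ in $(\sigma,\tau)$.

By the first paragraph of the proof of Theorem 2.3, $M(\sigma,\tau)$ always satisfies (SR). For $\sigma,\tau\in[0,1]$,

$$M(\sigma,\tau)\text{ violates (CH)}\iff\tau=\sigma^{2^{d-1}}.\tag{3.1}$$

For any $k\ge514$ we take $d=\lfloor k/257\rfloor$ and append $k-k_d$ unit blocks to the matrix. This only appends unit blocks to each $P(\Pi)$.

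THEOREM 3.2: *Let $C$ be oblique, $k\ge514$ and $d=\lfloor k/257\rfloor$. Every sign criterion that agrees with (CH) on all strongly regular model problems (1.4) has degree at least $2^{d-2}$. Conversely, there is a sign criterion of degree $2^{O(k)}$ that agrees with (CH) for all $M$.*

*Proof*: Substitute $M(\sigma,\tau)$ into a criterion of degree $D$. We obtain finitely many polynomials in $(\sigma,\tau)$ of degree at most $2D$. Disregard those that vanish identically.

By (3.1), the truth value of the criterion is not locally constant at any point of the arc $\tau=\sigma^{2^{d-1}}$, $0<\sigma<1$. So each point of this arc is a zero of one of the remaining polynomials. One of them, say $q$, has infinitely many zeros on the arc. Then $q(\sigma,\sigma^{2^{d-1}})$ vanishes identically, so $\tau-\sigma^{2^{d-1}}$ divides $q$. Hence $2D\ge2^{d-1}$.

For the converse, recall from the proof of Proposition 1.1 that the failure of (CH) is a finite disjunction, over $T_0,\dots,T_m$, of the statements

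$$\exists\,\theta\in\mathbb R^{m+1},\ v\in\mathbb R^m:\qquad\theta\ge0,\quad\sum_i\theta_i=1,\quad\|v\|^2=1,\quad\sum_i\theta_iP_{T_i}v=0.$$

These involve polynomials of degree at most $3$ in $(\theta,v,M)$. By [2, Theorem 14.16], one block of $n$ quantified variables can be eliminated from such a formula using polynomials of degree $3^{O(n)}$. Here $n=2m+1$. □

By contrast, (SR) has a sign criterion of degree $m$, by Proposition 1.1.

When (CH) holds, the generalized Jacobian provides the estimate

$$\operatorname{lip}S\le\Lambda:=\max_{\Pi\in\mathcal T_k}\|P(\Pi)^{-1}\Pi\|.$$

The next theorem shows how much this estimate can lose on small, well-conditioned data.

THEOREM 3.3: *For each oblique $C$ there is a constant $\beta$ with the following property. For $k\ge514$ and $d=\lfloor k/257\rfloor$, there is a rational model problem that satisfies (CH), whose matrix has entries of $O(\log k)$ bits, and for which*

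$$\|M\|\le\beta,\qquad\operatorname{lip}S\le\max_T\|P_T^{-1}\|\le\beta,\qquad\Lambda\ge2^{2^d}.$$

*Proof*: It suffices to treat $k=k_d$ and then append unit blocks. All implied constants depend only on $C$. Put

$$h=\lceil\sqrt d\,\rceil,\qquad\Delta=\operatorname{diag}(1/h,E),\qquad M=\Delta\,M(\tfrac12,0)\,\Delta.$$

The first row and column of $E-\Pi$ vanish, so this scaling also multiplies $P(\Pi)$ by $\Delta$ on both sides. Thus (CH) holds by (3.1). The submatrix $L(\Pi)$ is unchanged, and its Schur complement becomes $f(y(\Pi))/h^2$, where $f$ and $y(\Pi)$ refer to the unscaled network.

We first bound $M$. Step 2 of Proposition 2.2 adds the same fixed configuration of blocks for each $X_i$. This configuration uses only its own variables, $t$, and the blocks $i$ and $i+1$. The form $f$ is a sum of forms with bounded coefficients and bounded denominators, one for each configuration. Hence

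$$M(\tfrac12,0)=\begin{bmatrix}\mu&r^\top\\c&M'\end{bmatrix},$$

where $\mu=O(d)$, all other entries are $O(1)$, all denominators are bounded, and $M'$ has $O(1)$ nonzero entries in each row and column. It follows that $\|r\|,\|c\|=O(\sqrt d)$ and $\|M'\|=O(1)$. Therefore $\|M\|=O(1)$, and the entries of $M$ have $O(\log k)$ bits.

Next we bound the inverses. The blocks fall into four layers: the first $d$ blocks, and those of stages $2$, $3$ and $4$. The forms $U_j,V_j$ use only $t$ and earlier layers. Let $L_0$ be the block diagonal part of $L(\Pi)$. Then

$$\big(E-L_0^{-1}L(\Pi)\big)^4=0.$$

By (2.3), $\|L_0^{-1}\|=O(1)$. Since $\|L(\Pi)\|=O(1)$, the finite Neumann series gives $\|L(\Pi)^{-1}\|=O(1)$.

Now let $\Pi=\Pi_T$ and $j>d$. If $\Pi_j$ is $0$ or $E$, then $(\delta_j-\ell_j(\xi))^2\ge1/16$. Otherwise $\gamma_j$ is one of two fixed positive numbers. By (2.5), there is a constant $c_0>0$ with

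$$\frac{f(y(\Pi_T))}{h^2}\ge\frac{c_0(k_d-d)}{4d}\ge\frac{c_0}4.$$

The block inversion formula yields $\|P_T^{-1}\|=O(1)$, and (1.6) gives the bound on $\operatorname{lip}S$.

Finally, take $\xi_i=2^{-2^{i-1}}$ and $\Pi=\Pi(\xi)$. Then $f(y(\Pi))=p_{1/2,0}(\xi)=2^{-2^d}$. The upper left entry of $P(\Pi)^{-1}\Pi$ is the reciprocal of the Schur complement, namely $h^2\,2^{2^d}$. □

## 4. PROBLEMS WITH A MOVING CONE

By Proposition 1.2, the model problem needs a nonmonotone operator to separate (CH) from (SR). For genuine QVI's the identity operator suffices. Let $K^\circ$ be the polar cone of $\mathbb R_+\times C^k$, and consider (1.1) with

$$F(x,y)=y-x,\qquad\Gamma(x,y)=Ny+K^\circ,\qquad x_0=(1,0,\dots,0),\qquad y_0=0.\tag{4.1}$$

The constraints are $A(z-Ny)\le0$, where the rows of $A$ are the $m$ linearly independent generators of $\mathbb R_+\times C^k$.

PROPOSITION 4.1: *Problem (4.1) has the same family of matrices $P_T$ as the model problem with $M=E-N$. It satisfies (CH) whenever $\|N\|<1$. If $C$ is oblique and $\eta>0$ is a fixed rational number, then deciding (CH) is $\forall\mathbb R$-hard for the rational, strongly regular problems (4.1) with $\|N\|\le1+\eta$.*

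*Proof*: All constraints are active. The first has multiplier $1$, and the others have multiplier $0$. Equations (1.3) become

$$P_T-A_{J\cup T}^\top Q_T=E,\qquad A_{J\cup T}P_T=A_{J\cup T}(E-N).$$

Hence $P_T=E-\Pi N$, where $\Pi$ is the orthogonal projector onto the span of the rows of $A_{J\cup T}$. These projectors are exactly those occurring in the model problem. This proves the first assertion. The second follows because $\|\Pi\|\le1$ on $\mathcal T_k$.

For the third, take $M$ from the proof of Theorem 3.1(ii). Let $\rho$ be $\eta$ divided by the sum of the absolute values of its entries, and put $N=E-\rho M$. Then $\|N\|\le1+\eta$, and Theorem 2.3(iii) applies with $R=\rho E$. □

## CONCLUSION

For the model problem, the convex hull hypothesis of [14] reduces to a determinant test when the constraints are orthogonal or the operator is monotone. Relaxing both assumptions slightly already gives the full complexity of real algebraic geometry. It is enough that each constraint is oblique to one other constraint and that the symmetric part of the Jacobian has at most one nonpositive eigenvalue. No equivalent sign criterion of subexponential degree then exists, and a free choice of step sizes does not remove the $\forall\mathbb R$-hardness. In this sense the weaker conditions of Robinson and Kummer are also the simpler ones for these problems.

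Our bounds are worst-case statements about equation (1.2) with the Euclidean projection. We have not classified arbitrary systems of constraint gradients. It would be interesting to know which patterns of nonorthogonality keep the decision problem in coNP.
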